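\documentclass[a4paper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\def\RR{\mathbb{R}}
\def\C{\mathcal{C}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\def\LL{\mathcal{L}}
\def\tr{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sensor rounding as worst-case noise: word lengths for\\
strongly unstable plants in multi-hop control networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider Multi-hop Control Networks whose nodes do not encode: each node forms a weighted sum of its data and rounds it to a word of fixed length. We ask how long the words must be on the sensing side. Given a SISO LTI plant, let $M>1$ be the product of the moduli of its unstable poles. We prove that the best worst-case performance that any causal controller can achieve through a uniform quantizer equals the best performance against arbitrary measurement noise of half a step, up to a factor $1-8/\sqrt{M^2-1}$. This holds for every plant order and for every seminorm dominated by the peak norm. We deduce a data rate theorem for networks that never overflow. On a fixed graph with link connectivity $\kappa$, with nonnegative weights and equal path delays, the least common number of levels per link is $(1+O(M^{-1/2}))\Gamma/\kappa$, where $\Gamma$ is the optimal peak-to-peak gain from measurement noise to output. The classical bound is $M^{1/\kappa}$. A single clipping quantizer can require a number of levels proportional to $\sqrt n\,M$ for a plant of order $n$. With wrap-around arithmetic, equal path delays and no poles on the unit circle, any number of levels above $(\sqrt{en}\,M+1)^{1/\kappa}$ suffices.
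\end{abstract}

\section{Introduction} \label{secIntro}

A Multi-hop Control Network (MCN) closes a feedback loop through relay nodes that share a time-slotted radio channel \cite{Alur}. In the protocol of \cite{DDS,SDD} the nodes are deliberately simple: they forward linear combinations of what they receive, with no timestamps and no coding. Smarra, D'Innocenzo and Di Benedetto \cite{SDD} co-design the controller, the link weights and the scheduling of such a network under constraints on overshoot and data rate. They take the step and the range of the quantizers as given, and set aside the effect of rounding on the closed loop. This leaves open the question behind the rate constraint, namely how many bits such nodes need in order to control the plant.

When arbitrary encoders are allowed, the data rate theorem gives the answer. If $M$ is the product of the moduli of the unstable poles, the critical rate is $\log_2M$ bits per sample, see \cite{WB,TM,NE,KPRS}. Versions for networks are given in \cite{MS,PS,ZOYS}. The schemes that reach the critical rate rely on encoders that estimate the state or adapt their quantizers, and the nodes of an MCN can do neither.

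For a fixed uniform quantizer, it is customary to treat the rounding error as an unknown signal bounded by half a step \cite{MMF}. One can then use peak-to-peak optimal control \cite{DP,ST} or invariant sets \cite{PB} to obtain sufficient conditions. However, Delchamps \cite{Del89,Del90} pointed out that rounding is not noise. A controller can steer the output onto a threshold of the quantizer and learn the state with an accuracy much finer than one step. Lower bounds proved for the noise model therefore need not hold for the real system. The closest result that we know is that of Fu and Xie \cite{FX}, who showed that the sector model of a logarithmic quantizer is exact for quadratic stabilization. We know of no counterpart for uniform quantizers and arbitrary controllers.

In this paper we prove such a counterpart for SISO plants with large $M$. For worst-case costs given by seminorms dominated by the peak norm, no causal controller improves on the optimum of the noise model by more than a fraction $8/\sqrt{M^2-1}$ (Theorem \ref{thNoise}). This fraction does not depend on the order of the plant, on its zeros or on the delay. In particular, the result covers plants whose instability is spread over many weakly unstable poles. The proof turns any controller for the quantized plant into a controller for the noisy plant. It does so by adding a fictitious unstable motion that keeps the output away from the thresholds. We construct this motion causally, using the method with which Guo, Fang and Lu \cite{GFL} recently proved the Koml\'os conjecture.

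We then consider a sensing network with link connectivity $\kappa$ and $N$ levels per link, for which the classical requirement is $N^\kappa\geq M$. If the weights are nonnegative, all paths have the same delay and no link overflows, we show that the actual requirement is
\begin{equation}\label{eqLaw}
\kappa N\approx\Gamma ,
\end{equation}
with relative error $O(M^{-1/2})$ on every fixed graph (Theorem \ref{thRate}). Here $\Gamma$ is the optimal peak-to-peak gain from measurement noise to output. Thus parallel paths add their levels instead of their bits, and $\Gamma$ replaces $M$. If the links leaving the sensor form a minimum cut, the lower bound holds for all weights and all schedulings. Finally, we show that letting a single quantizer clip does not restore the classical bound (Theorem \ref{thClip}). Wrap-around arithmetic restores it to within $\frac12\log_2n+O(1)$ bits across the cut, for equal path delays and plants of order $n$ without poles on the unit circle (Proposition \ref{propWrap}). Our lower bounds hold whatever the actuation network is. Our constructions do not limit its word length.

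Section \ref{secModel} describes the closed loop, and Section \ref{secRate} describes the arithmetic of the links. Section \ref{secCoDesign} states the co-design problem and contains the main results.

\section{Modeling of MCN} \label{secModel}

Time is divided into frames of $\Pi$ slots of duration $\Delta$. The plant, sampled once per frame, is
\begin{equation}\label{eqPlant}
x(k+1)=Ax(k)+bu(k)+Dd(k),\quad y(k)=cx(k).
\end{equation}
Here $x\in\RR^n$, the signals $u$ and $y$ are scalar, and $(A,b,c)$ is minimal. The matrix $D$ is arbitrary and may be zero. We write $P$ for the transfer function from $u$ to $y$, and $n_r\geq1$ for its relative degree. Let $p_1,\ldots,p_l$ be the eigenvalues of modulus greater than one, with multiplicity, and let $X_u$ be their real invariant subspace. Negative powers of $A$ are always taken on $X_u$. We assume that $l\geq1$ and set
$$
M=\prod_{i=1}^l|p_i|,\qquad \mu=\sqrt{M^2-1}.
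$$

\begin{definition}\label{defMCN}
An MCN consists of the plant \eqref{eqPlant} and of:
\begin{itemize}
\item an acyclic observability graph $G=(V,E)$ with a sensor node $v_y$ and a controller node $v_c$, in which every link lies on a path from $v_y$ to $v_c$;
\item a scheduling $\eta\colon E\to\{1,\ldots,\Pi\}$, which gives the slot of each link in every frame;
\item an integer $\tau_0\geq0$, which accounts for the controllability network and all remaining latency. The input $u(k)$ may be any function of $k$ and of the words that $v_c$ has received up to frame $k-\tau_0$.
\end{itemize}
\end{definition}

We write $e'\to e$ if $e'$ enters the node that $e$ leaves. The lag $\ell(e',e)$ is $0$ if $\eta(e')<\eta(e)$, and $1$ otherwise. Lags add along a path. The \emph{loop delay} $\tau$ is $\tau_0$ plus the least lag of a path from $v_y$ to $v_c$. The scheduling is \emph{single-delay} if all these paths have the same lag, which is the case $|\mathbf D_{\mathcal O}|=1$ of \cite{SDD}. A \emph{cut} is a set of links that meets all these paths. The least size $\kappa$ of a cut is also the largest number of link-disjoint paths from $v_y$ to $v_c$.

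\begin{definition}\label{defCost}
A controller \emph{stabilizes} the plant, with radius $\varepsilon>0$, if the trajectories $\mathbf z=(x,u)$ with $|x(0)|\leq\varepsilon$ and $\|d\|_\infty\leq\varepsilon$ are uniformly bounded. Let $\|\cdot\|$ be a seminorm on bounded sequences that is at most a multiple of $\|\cdot\|_\infty$, and let $\mathbf z^\circ$ be a bounded reference sequence. The \emph{cost} of the controller is the supremum of $\|\mathbf z-\mathbf z^\circ\|$ over these trajectories.
\end{definition}

Examples of costs are the peak deviations of $y$ and $u$ from a nominal step response, the root mean square tracking error, and any weighted maximum of these.

\section{Data rate model of communication links}\label{secRate}

In frame $k$, link $e$ carries an integer $s_e(k)$ given by
\begin{equation}\label{eqWord1}
s_e(k)=\lfloor W_e\,y(k)+\theta_e\rfloor
\end{equation}
if $e$ leaves $v_y$, and by
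\begin{equation}\label{eqWord2}
s_e(k)=\Big\lfloor\sum_{e'\to e}W_{e'e}\,s_{e'}\big(k-\ell(e',e)\big)+\theta_e\Big\rfloor
\end{equation}
otherwise, with $y(k)=0$ for $k<0$. The weights $W$ and the offsets $\theta$ are real design variables. We allow each outgoing link to have its own weights, although in the designs of Section \ref{secCoDesign} a node forms a single sum and each link scales it, as in \cite{SDD}. Link $e$ has $N_e$ levels, so its data rate is $\Delta^{-1}\lceil\log_2N_e\rceil$. There are three usual ways of respecting this limit.

\textbf{No overflow:} The design guarantees $0\leq s_e(k)\leq N_e-1$ on all trajectories of Definition \ref{defCost}. This corresponds to the bounded signal range assumed in \cite{SDD}, and it is our main model.

\textbf{Clipping:} A word outside $\{0,\ldots,N_e-1\}$ is replaced by the nearest element of this set.

\textbf{Wrap-around:} Each word is reduced modulo $N_e$.

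The rest of this section concerns \eqref{eqWord1} and \eqref{eqWord2} without clipping or wrap-around. We call a cut $\C$ \emph{regular} in either of the following cases:
\begin{description}
\item[(a)] $\C$ is the set of links leaving $v_y$, and the weights and the scheduling are arbitrary;
\item[(b)] $\C$ is arbitrary, the weights are nonnegative and the scheduling is single-delay.
\end{description}
In case (b), all paths from $v_y$ that end with a given link $e$ have the same lag $\ell_e$, since they can be completed by a common path to $v_c$. Hence, in both cases, each $e\in\C$ carries $f_e(y(k-\ell_e))$ for a monotone function $f_e\colon\RR\to\mathbb Z$. Moreover, $u(k)$ is determined by the values $f_e(y(j))$ with $e\in\C$ and $j\leq k-\tau$.

The next lemma shows that no choice of weights can concentrate the jumps of $f_e$ in one region. Define
$$
\chi_e=1+2\sum_{e'\to e}\chi_{e'},\qquad \chi(\C)=\sum_{e\in\C}\chi_e .
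$$
These numbers depend only on $G$, and $\chi(\C)=|\C|$ in case (a). For a monotone function $f$, let $|df|$ be its variation measure.

\begin{lemma}\label{lemJumps}
Let $e$ belong to a regular cut, and let $I=(a,a+w]$ and $I'=(a',a'+w]$. Then $f_e$ has at most $|df_e|(I')+\chi_e$ jumps in $I$.
\end{lemma}
\begin{proof}
In case (a) the jumps, if any, form an arithmetic progression, and the claim is clear. In case (b) all the functions are nondecreasing and right-continuous. We prove by induction along the graph that, for every link $e$, there is a set $Z_e$ of at most $\chi_e$ points such that
$$
|df_e|(I\setminus Z_e)\leq|df_e|(I').
$$
This suffices, because every jump has size at least one.

Write $f_e=\lfloor f\rfloor$, where $f$ is the argument of the floor in \eqref{eqWord1} or \eqref{eqWord2}. Let $Z$ be the union of the sets $Z_{e'}$ with $e'\to e$. Then $|df|(I\setminus Z)\leq|df|(I')$, either because $f$ is affine or by induction. The set $I\setminus Z$ consists of at most $|Z|+1$ left-open intervals, and on each of them $|df_e|<|df|+1$. Also $|df|(I')<|df_e|(I')+1$. Since $|df_e|$ takes integer values,
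$$
|df_e|(I\setminus Z)\leq|df_e|(I')+|Z|+1 .
$$
We obtain $Z_e$ by adding to $Z$ at most $|Z|+1$ jump points.
\end{proof}

We will use Hermite's identity
\begin{equation}\label{eqHermite}
\sum_{j=0}^{t-1}\Big\lfloor\frac{s+j}{t}\Big\rfloor=\lfloor s\rfloor,\qquad s\in\RR,\quad t=1,2,\ldots
\end{equation}
If $0\leq s<t(N-1)+1$, every term lies in $\{0,\ldots,N-1\}$.

\begin{example}\label{exSigned}
The sign condition in case (b) matters. Let the sensor send the terms $s_0,\ldots,s_{t-1}$ of \eqref{eqHermite} to $t\leq N$ relays. Let each relay forward its word to the same two nodes, both linked to $v_c$. The first node transmits $s_0$. The second transmits $\sum_js_j-ts_0$, which is $\lfloor s\rfloor$ modulo $t$. With one negative weight, a cut of two links thus conveys $t(N-1)+1$ levels without overflow.
\end{example}

\section{Word length co-design problem} \label{secCoDesign}

The following example shows why rounding errors cannot simply be assumed to behave like noise.

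\begin{example}\label{exSign}
Let $y(k+1)=ay(k)+u(k)$ with $1<a\leq2$, and let $\lfloor y(k)/\delta\rfloor$ be measured without delay. Against an arbitrary measurement error bounded by $\delta/2$, the least achievable peak of $y$ is $a\delta/2$. However, the measurement reveals the sign of $y$. The controller that applies $u=-\varepsilon$ for $y\geq0$ and $u=\varepsilon$ for $y<0$ keeps $|y|\leq\varepsilon$, for any radius $\varepsilon$. The noise model is therefore wrong by an unbounded factor.
\end{example}

\begin{problem}\label{probMain}
Given an MCN, find the least number of levels per link for which some weights, offsets and controller stabilize the plant without overflow.
\end{problem}

\subsection{The noise model}

We say that a controller has delay $\tau$ if $u(k)$ is a function of $k$ and of the measurements up to time $k-\tau$.

\begin{definition}\label{defGamma}
Suppose that the measurement is $y+\omega$, and let the trajectories of Definition \ref{defCost} range also over all $\omega$ with $\|\omega\|_\infty\leq1$. The \emph{noise gain} $\Gamma_{\|\cdot\|}$ is the infimum of the cost, for $\mathbf z^\circ=0$, over all stabilizing controllers with delay $\tau$ and all radii. We write $\Gamma$ when $\|\mathbf z\|=\|y\|_\infty$.
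\end{definition}

The noise gain is finite, since an LTI stabilizing controller exists. By scaling, the infimum for noise bounded by $\alpha$ is $\alpha\Gamma_{\|\cdot\|}$.

We decompose a trajectory as $\mathbf z=\mathbf z^f+\LL u$, and its output as $y=y^f+Pu$. The first terms are the response to $x(0)$ and $d$, and the second terms are the response to $u$ from rest. A controller knows its past inputs, so knowing $y+\omega$ up to a given time is equivalent to knowing
$$
m=y^f+\omega
$$
up to that time. Controllers for the noise model are thus the same as maps $u=\K(m)$ with delay $\tau$.

To evaluate $\Gamma$, define for $h\geq1$
\begin{equation}\label{eqL}
L_h=\max\{c\xi:\ \xi\in X_u,\ |cA^{-j}\xi|\leq1\ \ \forall j\geq h\}.
\end{equation}
By observability, finitely many of the constraints already define a bounded set. Since $A^{-j}\to0$ on $X_u$, all but finitely many are redundant, and \eqref{eqL} is a linear program. Its dual gives a finite sum $T(z)=\sum_{j\geq h}t_jz^{-j}$ with
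\begin{equation}\label{eqDual}
\sum_j|t_j|=L_h,\qquad cT(A)=c\ \text{ on }X_u .
\end{equation}
By observability again, $T(A)$ is the identity on $X_u$, and $1-T$ vanishes at the $p_i$ with their multiplicities. The number $1+L_1$ is known as the reduced length of $\prod_i(z-p_i)$ \cite{Schinzel}.

\begin{lemma}\label{lemKernel}
There is $\xi\in X_u$ such that the sequence $g_k=cA^k\xi$, $k\in\mathbb Z$, satisfies $g_0=1$ and $\sum_{i\geq1}g_{-i}^2=\mu^{-2}$.
\end{lemma}
\begin{proof}
The function $B(\zeta)=\prod_i(\zeta-1/\bar p_i)/(1-\zeta/p_i)$ is real rational and has modulus one on the unit circle. It satisfies $B(0)^2=M^{-2}$ and $B(\infty)=1/B(0)$. Hence
$$
\varphi(\zeta)=\frac{1-B(0)B(\zeta)}{1-M^{-2}}
$$
is a real polynomial of degree less than $l$ divided by $\prod_i(1-\zeta/p_i)$. The map $\xi\mapsto\sum_{i\geq0}cA^{-i}\xi\,\zeta^i$ sends $X_u$ into the $l$-dimensional space of such functions. It is injective by observability, so some $\xi$ is mapped to $\varphi$. We have $\varphi(0)=1$. By Parseval's identity for $B$, the squares of the other coefficients of $\varphi$ add up to $M^{-2}/(1-M^{-2})=\mu^{-2}$.
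\end{proof}

\begin{proposition}\label{propGamma}
Let $h=\tau+n_r$. The following statements hold:
\begin{description}
\item[(i)] $\Gamma\geq L_h\geq L_1\geq\mu$;
\item[(ii)] $L_1\leq\sqrt{en}\,M$;
\item[(iii)] if $P$ has no poles on the unit circle and all its finite zeros lie in the open unit disk, then $\Gamma=L_h$, and LTI controllers suffice in Definition \ref{defGamma}.
\end{description}
\end{proposition}
\begin{proof}
\emph{(i):} Let $\xi$ be optimal in \eqref{eqL}. For large $k$, the initial states $\pm A^{-k}\xi$ lie within any given radius. For both of them, with $d=0$, the noise can make $m(j)=0$ for all $j\leq k-h$. The inputs then agree up to time $k-n_r$, so the two values of $y(k)$ differ by $2L_h$. Thus $\Gamma\geq L_h$. Clearly $L_h\geq L_1$. Finally, $\mu$ times the vector of Lemma \ref{lemKernel} is feasible for $L_1$.

\emph{(ii):} Sch\"affer's theorem \cite{Schaffer} states that an invertible operator $F$ of norm at most one on an $l$-dimensional normed space satisfies $|\det F|\,\|F^{-1}\|\leq\sqrt{el}$. Apply it to $F=A^{-1}$ on $X_u$ with the norm $\sup_{j\geq1}|cA^{-j}\xi|$. In this norm, $|c\xi|$ is at most the norm of $A\xi$.

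\emph{(iii):} Take $T$ from \eqref{eqDual} and let $\tilde P=z^{-\tau}P$. The functions $T$, $1-T$, $T/\tilde P$ and $(1-T)\tilde P$ are proper and stable. Hence the negative feedback $T/((1-T)\tilde P)$ stabilizes $\tilde P$ internally, and $y=-T\omega+O(\varepsilon)$.
\end{proof}

\subsection{Rounding acts as worst-case noise}

We need to balance vectors when we may only choose an interval for each coefficient, and an opponent chooses the coefficient within it. The next lemma adapts the proof of the Koml\'os conjecture. The transformation of convex sets goes back to Banaszczyk \cite{Ban}. The lifting and symmetrization argument is due to Guo, Fang and Lu \cite{GFL}, whose results imply the lemma with $\frac32\sqrt{2\pi}$ in place of $1.99$. A version of their argument with quadratic energies was given by Akbas and Sra \cite{AS}.

For a bounded open convex set $S\subset\RR^h$ and a positive definite matrix $Q$, let $\Lambda_Q(S)$ be the infimum of $\int\nabla\psi^\top Q\nabla\psi$ over $\psi\in H^1_0(S)$ with $\|\psi\|_2=1$. Let $\Lambda_Q(\emptyset)=\infty$. We use three classical facts.
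\begin{description}
\item[(F1)] On nonempty sets, $\Lambda_Q$ is convex under Minkowski combinations \cite{BL}. The general case follows from $Q=I$ by a linear change of variables.
\item[(F2)] Let $\Psi(x,t)\geq0$ be in $H^1(\RR^{h+1})$ with compact support. Its symmetric decreasing rearrangement in $t$ has the same $L^2$ norm. The $L^2$ norms of its derivatives in $t$ and in each direction of $x$ are not larger than those of $\Psi$ \cite{Kawohl}.
\item[(F3)] The least eigenvalue of $-d^2/dt^2+|t|$ on $\RR$ is $a_1=1.01879\ldots$, where $-a_1$ is the first zero of the derivative of the Airy function $\mathrm{Ai}$.
\end{description}
By (F3) and a rescaling of $t$, every $\Psi(x,t)$ of unit norm satisfies $\beta^2\|\partial_t\Psi\|_2^2+\beta^{-1}\int|t|\Psi^2\geq a_1$ for all $\beta>0$. Minimizing over $\beta$ gives
\begin{equation}\label{eqAiry}
\|\partial_t\Psi\|_2\int|t|\Psi^2\geq2(a_1/3)^{3/2}>0.3957 .
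\end{equation}

\begin{lemma}\label{lemBalance}
Let $\mathbf a_0,\ldots,\mathbf a_{h-1}\in\RR^h$ have Euclidean norm at most $1/1.99$. There is a rule that assigns to $(t_0,\ldots,t_{j-1})$ a closed interval $I_j\subset[-40,40]$ of length one, such that $\|\sum_jt_j\mathbf a_j\|_\infty\leq1$ whenever $t_j\in I_j$ for all $j$.
\end{lemma}
\begin{proof}
Call a bounded open convex set $S=-S$ \emph{wide} if $\Lambda_Q(S)\leq\frac{\pi^2}4\tr Q$ for all positive definite $Q$. A wide set is nonempty, so it contains the origin. The function $\prod_i\cos(\pi x_i/2)$ shows that $(-1,1)^h$ is wide.

Let $S$ be wide and $|\mathbf a|\leq1/1.99$. For $s\geq0$, let $S^s$ be the set of $x$ for which the interval $\{t\in(-40,40):x+t\mathbf a\in S\}$ is longer than $2s$. We claim that $S^{1/2}$ is wide.

The length of this interval is concave in $x$ on the open convex set where it is positive. Hence $S^s$ is bounded, open, convex and symmetric, and
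$$
(1-\vartheta)S^s+\vartheta S^{s'}\subset S^{(1-\vartheta)s+\vartheta s'},\qquad0\leq\vartheta\leq1 .
$$
Fix $Q$. By (F1), the function $U(s)=\Lambda_Q(S^s)$ is convex and nondecreasing, with values in $(0,\infty]$.

Take $\psi\in H^1_0(S)$ of unit norm, and let $X=\|\mathbf a^\top\nabla\psi\|_2^2$. Define
$$
\Psi(x,t)=40^{-1/2}\,|\psi(x+t\mathbf a)|\cos(\pi t/80)
$$
for $|t|<40$, and $\Psi=0$ elsewhere. Then $\|\Psi\|_2=1$ and $\|\partial_t\Psi\|_2^2=X+(\pi/80)^2$. Let $\Psi^*$ be the rearrangement of $\Psi$. For almost every $t$, the function $\Psi^*(\cdot,t)$ vanishes outside the convex set $S^{|t|}$, so it belongs to $H^1_0(S^{|t|})$. By (F2), Jensen's inequality and \eqref{eqAiry},
\begin{align*}
\int\nabla\psi^\top Q\nabla\psi&\geq\int U(|t|)\,\|\Psi^*(\cdot,t)\|_2^2\,dt\\
&\geq U\bigg(\frac{0.3957}{\sqrt{X+(\pi/80)^2}}\bigg)=:\Phi(X).
\end{align*}
The function $\Phi$ is convex and nonincreasing. Applying the wideness of $S$ to $Q+\beta\mathbf a\mathbf a^\top$ gives, for all $\beta\geq0$,
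\begin{equation}\label{eqLagrange}
\inf_{X\geq0}\big(\Phi(X)+\beta X\big)\leq\tfrac{\pi^2}4\tr Q+0.6231\,\beta .
\end{equation}
Letting $\beta\to\infty$ shows that $\Phi$ is finite at some point below $0.624$. So $\Phi$ has a subgradient $-\beta\leq0$ at $0.624$. For this $\beta$ the infimum in \eqref{eqLagrange} is attained at $0.624$, whence $\Phi(0.624)\leq\frac{\pi^2}4\tr Q$. Since $0.3957/\sqrt{0.624+(\pi/80)^2}>1/2$, we have $U(1/2)\leq\Phi(0.624)$. This proves the claim.

Now let $S_h=(-1,1)^h$, and let $S_j$ be the set $S_{j+1}^{1/2}$ formed with $\mathbf a=\mathbf a_j$. All these sets are wide, so $0\in S_0$. If $\sum_{i<j}t_i\mathbf a_i\in S_j$, then the values $t_j\in(-40,40)$ that put the next partial sum in $S_{j+1}$ include a closed interval of length one.
\end{proof}

\begin{lemma}\label{lemCausal}
Let $g$ be as in Lemma \ref{lemKernel}. There is $\sigma>1$ with the following property. Let $(w_j)_{j\geq0}$ be a bounded positive sequence with $w_{j+1}\leq\sigma w_j$. Then there is a rule that assigns to $(\nu_0,\ldots,\nu_{j-1})$ a closed interval $I_j\subset[-40w_j,40w_j]$ of length $w_j$, such that
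\begin{equation}\label{eqResidual}
r(k):=\sum_{j>k}\nu_jg_{k-j}\quad\text{satisfies}\quad|r(k)|\leq\frac{2w_k}{\mu}
\end{equation}
for all $k\geq0$, whenever $\nu_j\in I_j$ for all $j$.
\end{lemma}
\begin{proof}
Since $g_{-i}$ decays exponentially, we can choose $\sigma>1$ with $\sum_{i\geq1}\sigma^{2i}g_{-i}^2\leq(2/(1.99\mu))^2$. For a horizon $h$, let $\mathbf a_j\in\RR^h$ have entries $\mu w_jg_{k-j}/(2w_k)$ for $0\leq k<j$, and zero for $k\geq j$. Then $|\mathbf a_j|\leq1/1.99$. Lemma \ref{lemBalance}, with $\nu_j=w_jt_j$, gives a rule for the first $h$ steps that ensures \eqref{eqResidual} when all later $\nu_j$ are zero.

To remove the horizon, let $H$ be the set of sequences that satisfy \eqref{eqResidual} and $|\nu_j|\leq40w_j$. It is convex, and it is compact in the product topology. Let $H^h_h$ be its projection on the first $h$ coordinates. For $j<h$, let $H^h_j$ be the set of $(\nu_0,\ldots,\nu_{j-1})$ whose fiber in $H^h_{j+1}$ has length at least $w_j$. These sets are compact and convex, and they decrease as $h$ increases. By the first paragraph, the empty sequence belongs to every $H^h_0$.

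Let $H_j=\bigcap_{h\geq j}H^h_j$. The fibers of a point of $H_j$ in the sets $H^h_{j+1}$ are nested compact intervals of length at least $w_j$. Its fiber in $H_{j+1}$ therefore contains a closed interval $I_j$ of length $w_j$. With this rule, every initial segment of $\nu$ extends to an element of $H$. Since $H$ is closed, $\nu\in H$.
\end{proof}

A \emph{quantizer} is a map $\Q$ on $\RR$ that is constant between consecutive points of a discrete set of \emph{thresholds}, and beyond the extreme ones if they exist. It is of \emph{type} $(w,q)$, with $w,q>0$, if every interval $(a,a+w]$ contains at most $q$ thresholds. A uniform quantizer of step $\delta$ is of type $(\delta,1)$, whether or not it clips.

\begin{theorem}\label{thNoise}
Let $\Q$ be of type $(w,q)$. Suppose that a controller with delay $\tau$ that measures $\Q(y)$ stabilizes the plant with cost $J$, for some seminorm and reference as in Definition \ref{defCost}. Then
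\begin{equation}\label{eqMain}
J\geq\frac w{2q}\Big(1-\frac{8q}{\mu}\Big)\Gamma_{\|\cdot\|}.
\end{equation}
In particular, for $\Q(y)=\lfloor y/\delta\rfloor$ and $\mathbf z^\circ=0$, the infimum $J^*$ of the cost over all such controllers and all radii satisfies
$$
\Big(1-\frac8\mu\Big)\frac\delta2\,\Gamma_{\|\cdot\|}\leq J^*\leq\frac\delta2\,\Gamma_{\|\cdot\|}.
$$
\end{theorem}
\begin{proof}
The upper bound holds because $\lfloor y/\delta\rfloor$ determines $y$ to within $\delta/2$. To prove \eqref{eqMain} we may assume that $\mu>8q$. Call the given controller $\K_1$. Let $\rho=2w/\mu$, and fix $0<\alpha<w/(2q)-\rho$ and $\Gamma'>\Gamma_{\|\cdot\|}$. Let $\K_2$ be a controller for the noise model that has cost at most $\rho\Gamma'$ against noise bounded by $\rho$. From these two we build a controller $\K$ for noise bounded by $\alpha$.

\emph{Step 1: points far from the thresholds.} Every closed interval $I$ of length $w'\leq w$ contains a point at distance at least $w'/(2q)$ from all thresholds. Indeed, the measure of the set of points of $I$ within distance $s$ of a threshold is at most the integral over $|t|<s$ of the number of thresholds in $I+t$. This integral is at most $2sq$. The claim follows by letting $s$ increase to $w'/(2q)$ and using compactness.

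\emph{Step 2: the controller.} Let $\xi$ and $g$ be as in Lemma \ref{lemKernel}. Apply Lemma \ref{lemCausal} with $w_j=w\min\{1,\sigma^{j-k_0}\}$. By dominated convergence, we can choose $k_0$ so large that $40\sum_jw_j|A^{-j}\xi|$ is less than half the radius of both $\K_1$ and $\K_2$.

The controller $\K$ receives $m=y^f+\omega$. It sets $\bar m(k)=0$ for $k<k_0$, and $\bar m(k)=m(k)$ for $k\geq k_0$. It generates numbers $\nu_k$ and the signals
\begin{align*}
m^*(k)&=\sum_{j=0}^{k}\nu_jg_{k-j},\\
\hat y(k)&=\bar m(k)+m^*(k)+(Pu_1)(k),
\end{align*}
where $u_1$ is the response of $\K_1$ to the readings $\Q(\hat y)$. The term $(Pu_1)(k)$ depends only on earlier readings, and $g_0=1$. So, as $\nu_k$ ranges over $I_k$, the value $\hat y(k)$ ranges over an interval of length $w_k$. By Step 1, we can let $\nu_k$ be the least element of $I_k$ for which $\hat y(k)$ is at distance at least $w_k/(2q)$ from all thresholds. The input applied to the plant is
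$$
u=u_1-u_2,\qquad u_2=\K_2(m^*).
$$
Both $\hat y$ and $m^*$ depend causally on $m$, so $\K$ has delay $\tau$.

\emph{Step 3: the fictitious motion.} Let $x^*=\sum_{j\geq0}\nu_jA^{-j}\xi$. This vector is used only in the analysis. Its norm is less than half of both radii. Let $\mathbf z^*$ be the trajectory from $x^*$ with no input and no disturbance. Its output is $m^*+r$, with $r$ as in \eqref{eqResidual}. Define
$$
\mathbf z_1=\mathbf z^f+\mathbf z^*+\LL u_1,\qquad\mathbf z_2=\mathbf z^*+\LL u_2 .
$$
The output $y_1$ of $\mathbf z_1$ satisfies $y_1-\hat y=y^f-\bar m+r$. For $k\geq k_0$, this difference is at most $\alpha+\rho<w/(2q)$ in modulus. For $k<k_0$ it is at most $|y^f(k)|+2w_k/\mu$. We choose the radius of $\K$ so small that these finitely many bounds are below $w_k/(2q)$, and also smaller than half the radius of $\K_1$. Then $\Q(y_1(k))=\Q(\hat y(k))$ for all $k$. Hence $\mathbf z_1$ is the closed loop trajectory of the quantized plant under $\K_1$, with initial state $x(0)+x^*$ and disturbance $d$. Therefore $\|\mathbf z_1-\mathbf z^\circ\|\leq J$.

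Likewise, $\mathbf z_2$ is the closed loop trajectory under $\K_2$ with initial state $x^*$, no disturbance and noise $-r$. Since $\|r\|_\infty\leq\rho$, we have $\|\mathbf z_2\|\leq\rho\Gamma'$. The actual trajectory is $\mathbf z^f+\LL u=\mathbf z_1-\mathbf z_2$. It is uniformly bounded, and it lies within $J+\rho\Gamma'$ of $\mathbf z^\circ$.

\emph{Step 4: conclusion.} Consider the controller $m\mapsto\frac12(\K(m)-\K(-m))$. Its trajectory is half the difference of the trajectories of $\K$ for the data $(x(0),d,\omega)$ and $-(x(0),d,\omega)$. So it stabilizes the plant against noise bounded by $\alpha$, with cost at most $J+\rho\Gamma'$ for the zero reference. By Definition \ref{defGamma},
$$
\alpha\Gamma_{\|\cdot\|}\leq J+\rho\Gamma'.
$$
Letting $\Gamma'\to\Gamma_{\|\cdot\|}$ and $\alpha\to w/(2q)-\rho$ gives \eqref{eqMain}.
\end{proof}

\begin{remark}
The theorem includes the case $D=0$, so an arbitrarily small uncertainty in the initial state is enough to make rounding act as noise. The proof is unchanged if the thresholds at each time are shifted according to the earlier readings. Hence a dither added at the quantizer does not help either. Example \ref{exSign} shows that no such result can hold for all plants with $M\leq2$.
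\end{remark}

\subsection{Weights, word length and scheduling design}

\begin{theorem}\label{thRate}
In the model with no overflow, the following statements hold:
\begin{description}
\item[(i)] Suppose that the scheduling is single-delay, all links have $N$ levels, and $\kappa(N-1)+1>\Gamma$. Then the plant can be stabilized, with nonnegative weights.
\item[(ii)] If the plant is stabilized, then every regular cut $\C$ satisfies
\begin{equation}\label{eqCut}
\sum_{e\in\C}(N_e-1)\geq\Big(1-7\sqrt{\chi(\C)/\mu}\,\Big)\Gamma .
\end{equation}
\item[(iii)] If the plant is stabilized and only one link $e$ leaves the sensor, then $N_e\geq(1-8/\mu)\Gamma$.
\end{description}
\end{theorem}
\begin{proof}
\emph{(i):} Choose $\kappa$ link-disjoint paths, and let all other links carry zero. Let $S=\kappa(N-1)+1$. The sensor sends on its $\kappa$ chosen links the terms of \eqref{eqHermite} for $s=y+S/2$. A relay crossed by $t$ of the paths adds its $t$ incoming words, and sends the $t$ terms of \eqref{eqHermite} for this sum. The scheduling is single-delay, so the words that are added come from the same sample. Every relay preserves the total, and therefore the words that reach $v_c$ add up to $\lfloor y+S/2\rfloor$. This determines $y$ to within $1/2$. Since $\Gamma<S$, some controller stabilizes the plant with $|y|<S/2$. Then $0<s<S$, and by induction along the graph all words lie in $\{0,\ldots,N-1\}$.

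\emph{(ii):} Write $\chi=\chi(\C)$, and let $\Sigma$ be the left side of \eqref{eqCut}. We may assume that $\chi\leq\mu$. Let $Y$ be the convex hull of all values of $y$ that occur in closed loop. It is an interval of finite positive length $|Y|$. For $e\in\C$, the monotone function $f_e$ varies by at most $N_e-1$ on $Y$.

Fix an integer $t\geq1$ and let $w=|Y|/(t+1)$. The interior of $Y$ contains $t$ disjoint intervals of the form $(a',a'+w]$. One of them, $I'$, satisfies $\sum_{e\in\C}|df_e|(I')\leq\Sigma/t$. By Lemma \ref{lemJumps}, the quantizer $\Q=(f_e)_{e\in\C}$ is of type $(w,q)$ with $q=\Sigma/t+\chi$.

The part of the loop that follows the cut is a controller with delay $\tau$ that measures $\Q(y)$. For the seminorm $\|y\|_\infty$ and a constant reference whose output is the midpoint of $Y$, its cost is $|Y|/2$. Theorem \ref{thNoise} gives $t+1\geq(1/q-8/\mu)\Gamma$. Since $\Gamma\geq\mu$, it follows that $1/q\leq t/\Gamma+9/\mu$. Hence
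$$
\Sigma+\chi t=qt\geq\frac{\Gamma}{1+9\Gamma/(t\mu)}\geq\Big(1-\frac{9\Gamma}{t\mu}\Big)\Gamma .
$$
Take $t=\lceil3\Gamma/\sqrt{\chi\mu}\,\rceil$. Then $9\Gamma/(t\mu)\leq3\sqrt{\chi/\mu}$ and
$$
\chi t\leq3\Gamma\sqrt{\chi/\mu}+\chi\leq4\Gamma\sqrt{\chi/\mu}.
$$
This proves \eqref{eqCut}.

\emph{(iii):} The plant is unstable, so $W_e\neq0$. The link is a uniform quantizer of step $\delta=1/|W_e|$, and $y$ stays in an interval of length $N_e\delta$. Apply Theorem \ref{thNoise} with $q=1$.
\end{proof}

Applying (ii) to a minimum cut solves Problem \ref{probMain} asymptotically, for nonnegative weights and single-delay scheduling. The least common number of levels is
$$
N^*=\big(1+O(M^{-1/2})\big)\,\frac\Gamma\kappa ,
$$
where the implied constant depends only on $G$. In the design that achieves it, each relay averages its incoming words and each outgoing link adds a different offset. For the plants of Proposition \ref{propGamma}(iii), the whole design requires one maximum flow and one linear program. In the model of \cite{SDD}, a single quantizer of step $\delta_y$ and range $[-Y_{max},Y_{max}]$ is followed by exact arithmetic. There, statement (iii) reads $2Y_{max}/\delta_y\geq(1-8/\mu)\Gamma$, for all weights and schedulings.

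\begin{remark}
The scheduling affects $\Gamma$ only through the period $\Pi$ and the least path delay. Suppose that the links leaving the sensor form a minimum cut. Then \eqref{eqCut} holds with $\chi(\C)=\kappa$ for all weights and schedulings. Consequently, negative weights and unequal path delays save at most a fraction $O(M^{-1/2})$ of the levels, compared with a single-delay scheduling of the same period and least delay, when one exists.
\end{remark}

\subsection{Clipping and wrap-around}

One might expect that occasional clipping would close the gap between $\Gamma$ and $M$. The next theorem shows that in general it does not. It uses a power sum construction of Montgomery \cite{Mont}. Queff\'elec \cite{Queff} used such sums to show that Sch\"affer's bound has the right order.

\begin{theorem}\label{thClip}
For every $K\geq20$ there are sets of poles of arbitrarily large size $n$, with $K\leq M\leq2K$, that have the following property. If a plant with these poles is stabilized by a causal controller that measures its output through one clipping uniform quantizer with $N$ levels, then $N>\sqrt n\,M/22$.
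\end{theorem}
\begin{proof}
Let $p\geq5$ be prime, and let $\phi$ be a multiplicative character modulo $p$ of order $p-1$. Let $\zeta_j=\phi(j)e^{2\pi\mathrm ij/p}$ for $1\leq j<p$, and let $\lambda=p^{1/(p(p-1))}$. The poles are the distinct numbers among $K$, $\lambda\zeta_j$ and $\lambda\bar\zeta_j$. Thus $p\leq n<2p$, $\lambda^2\leq1.2$ and $K\leq M\leq Kp^{2/p}\leq1.91K$. It suffices to show that $N>K\sqrt p/8$.

The Gauss sum $\sum_j\zeta_j^k$ equals $p-1$ if $p(p-1)$ divides $k$, and has modulus at most $\sqrt p$ otherwise. Hence $\beta_k=\lambda^k\operatorname{Re}\sum_j\zeta_j^k$ satisfies $\beta_0=p-1$ and $|\beta_k|\leq\sqrt p\,\lambda^{2\max\{k,0\}}$ for $k\neq0$. The sequence
$$
\gamma_k=(p-1)K^k-\sum_{i\geq1}K^{-i}\beta_{k+i},\qquad k\in\mathbb Z,
$$
is a real combination of the modes. By observability, $\gamma_k=cA^k\xi'$ for some $\xi'$. For $k<0$, the term containing $\beta_0$ cancels $(p-1)K^k$. Since $\sum_{i\geq1}(\lambda^2/K)^i\leq2/K$, we obtain
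\begin{align*}
|\gamma_k|&\leq2\sqrt p/K, &&k<0,\\
|\gamma_k-(p-1)K^k|&\leq0.06\,(p-1)K^k, &&k\geq0 .
\end{align*}

Scale the quantizer step to one, and suppose that a controller stabilizes the plant with $N\leq K\sqrt p/8$. Run Steps 2 and 3 of the proof of Theorem \ref{thNoise} with $x(0)=0$, $d=0$ and $\omega=0$. They give an initial state $x^*$, of norm less than half the radius, whose closed loop output stays at distance at least $(1/2-2/\mu)w_k>w_k/3$ from the thresholds. Here $w_k=1$ for $k\geq k_0$. For large $k_1$, the initial states
$$
x^*+sA^{-k_1}\xi',\qquad|s|\leq K/(6\sqrt p),
$$
lie within the radius and all give the same readings before time $k_1$. Indeed, the output changes by at most $1/3$ for $k_0\leq k<k_1$, and by an arbitrarily small amount for $k<k_0$.

On an interval of values of $s$ with the same readings before time $k_1+j$, the output $y(k_1+j)$ is affine in $s$ with slope $\gamma_j$. Let $R_j$ be the length of its range. For the initial interval,
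$$
R_0=\frac{K\gamma_0}{3\sqrt p}\geq\frac{K\sqrt p}4\geq2N .
$$
All thresholds lie in an interval shorter than $N$. If $R_j\geq2N$, then the reading at time $k_1+j$ is constant on a subinterval of at least a quarter of the length. Passing to it gives $R_{j+1}\geq R_j\gamma_{j+1}/(4\gamma_j)\geq4R_j$. So $R_j\to\infty$, which contradicts uniform boundedness.
\end{proof}

The order $\sqrt n$ is sharp for the plants of Proposition \ref{propGamma}(iii) with $\tau=0$ and $n_r=1$, since for them any $N>\sqrt{en}\,M$ suffices.

Wrap-around behaves differently, because a relay can then split a number into digits. Recovering a sample from its residue by prediction is a known device, see \cite{SM,OTHSW}.

\begin{proposition}\label{propWrap}
Let all links have $N$ levels and wrap around. Stabilization requires $N^\kappa\geq M$. If the scheduling is single-delay and $P$ has no poles on the unit circle, then $N^\kappa>L_1+1$ suffices. In particular, $N^\kappa>\sqrt{en}\,M+1$ then suffices, whatever the zeros and the delay.
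\end{proposition}
\begin{proof}
The words on a minimum cut allow at most $N^{\kappa k}$ input sequences of length $k$. For each of them, the initial states in $X_u$ for which $x(k)$ stays in a fixed bounded set have volume $O(M^{-k})$. This is the usual proof of necessity.

For sufficiency, choose $\kappa$ link-disjoint paths. The sensor sends $\lfloor y/N^j\rfloor$ modulo $N$ on its $j$-th chosen link, for $0\leq j<\kappa$. A relay forms $\sum_iN^is_i$ from its incoming words $s_0,s_1,\ldots$, and splits this sum in the same way. The controller thus receives all base $N$ digits of $\lfloor y\rfloor$ modulo $N^\kappa$.

Take $T$ from \eqref{eqDual} with $h=1$. The filter $1-T$ cancels the unstable poles, so $\|(1-T)y^f\|_\infty=O(\varepsilon)$. Suppose that $\lfloor y(j)\rfloor$ has been recovered for all $j<k$. Then each $y^f(j)$ is known to within $1/2$, so $y(k)$ lies in a known interval of length $L_1+O(\varepsilon)$. For small $\varepsilon$ this length is below $N^\kappa-1$, and the residue determines $\lfloor y(k)\rfloor$. By induction all these values are recovered. Any LTI controller that stabilizes $z^{-\tau}P$ can be applied to them.
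\end{proof}

\begin{example}\label{exFinal}
Let $P(z)=z/((z-200)(z-1.25))$ and neglect the delay, so that $M=250$ and $\tau=0$. The filter $T=201.25z^{-1}-250z^{-2}$ shows that $L_1\leq451.25$. The free response with values $1$ and $-1$ at times $-1$ and $-2$ stays in $[-1,1]$ in the past, because $201.25+1\leq250$. Hence $\Gamma=L_1=451.25$.

On a single path, the classical bound is $250$ levels. Without overflow, every controller needs at least $437$ levels, and an LTI controller works with $452$. On two disjoint paths, the classical bound is $16$ levels per link. Without overflow, at least $86$ are needed and $227$ suffice. With wrap-around, $22$ suffice.
\end{example}

\section{Conclusions} \label{secConclusions}

For SISO plants with large $M$, we showed that a uniform sensor quantizer is almost exactly as harmful as worst-case noise of half a step, whatever the controller. For sensing networks without overflow, with nonnegative weights and single-delay scheduling, this gives the asymptotically exact law \eqref{eqLaw}. Theorem \ref{thNoise} gives no information when $\mu\leq8$. It remains open whether the two models are equivalent for every $M>2$, up to a factor that depends only on $M$. The exact word length with clipping, and with negative weights upstream of an interior bottleneck, also remains open.

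\begin{thebibliography}{99}

\bibitem{AS} E. Akbas and S. Sra. Tighter bounds on Koml\'os discrepancy: existence and algorithmic results. arXiv:2609.27172, 2026.

\bibitem{Alur} R. Alur, A. D'Innocenzo, K.H. Johansson, G.J. Pappas, and G. Weiss. Compositional modeling and analysis of multi-hop control networks. \emph{IEEE Trans. Automat. Control}, 56(10), 2011.

\bibitem{Ban} W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures Algorithms}, 12(4), 1998.

\bibitem{BL} H.J. Brascamp and E.H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22(4), 1976.

\bibitem{DP} M.A. Dahleh and J.B. Pearson. $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. \emph{IEEE Trans. Automat. Control}, 32(4), 1987.

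\bibitem{Del89} D.F. Delchamps. Extracting state information from a quantized output record. \emph{Systems Control Lett.}, 13(5), 1989.

\bibitem{Del90} D.F. Delchamps. Stabilizing a linear system with quantized state feedback. \emph{IEEE Trans. Automat. Control}, 35(8), 1990.

\bibitem{DDS} M.D. Di Benedetto, A. D'Innocenzo, and E. Serra. Fault tolerant stabilizability of multi-hop control networks. arXiv:1103.4340, 2011.

\bibitem{FX} M. Fu and L. Xie. The sector bound approach to quantized feedback control. \emph{IEEE Trans. Automat. Control}, 50(11), 2005.

\bibitem{GFL} S. Guo, E.X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem{Kawohl} B. Kawohl. \emph{Rearrangements and Convexity of Level Sets in PDE}. Lecture Notes in Mathematics 1150, Springer, 1985.

\bibitem{KPRS} V. Kostina, Y. Peres, G. Ranade, and M. Sellke. Exact minimum number of bits to stabilize a linear system. arXiv:1807.07686, 2018.

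\bibitem{MS} A.S. Matveev and A.V. Savkin. \emph{Estimation and Control over Communication Networks}. Birkh\"auser, 2009.

\bibitem{MMF} R.K. Miller, A.N. Michel, and J.A. Farrell. Quantizer effects on steady-state error specifications of digital feedback control systems. \emph{IEEE Trans. Automat. Control}, 34(6), 1989.

\bibitem{Mont} H.L. Montgomery. \emph{Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. American Mathematical Society, 1994.

\bibitem{NE} G.N. Nair and R.J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.}, 43(2), 2004.

\bibitem{OTHSW} O. Ordentlich, G. Tabak, P.K. Hanumolu, A.C. Singer, and G.W. Wornell. A modulo-based architecture for analog-to-digital conversion. \emph{IEEE J. Sel. Topics Signal Process.}, 12(5), 2018.

\bibitem{PS} S.Y. Park and A. Sahai. Network coding meets decentralized control: network linearization and capacity-stabilizability equivalence. arXiv:1308.5045, 2013.

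\bibitem{PB} B. Picasso and A. Bicchi. On the stabilization of linear systems under assigned I/O quantization. \emph{IEEE Trans. Automat. Control}, 52(10), 2007.

\bibitem{Queff} H. Queff\'elec. Sur un th\'eor\`eme de Gluskin--Meyer--Pajor. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 317, 1993.

\bibitem{SM} A. Sahai and S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: scalar systems. \emph{IEEE Trans. Inform. Theory}, 52(8), 2006.

\bibitem{Schaffer} J.J. Sch\"affer. Norms and determinants of linear mappings. \emph{Math. Z.}, 118, 1970.

\bibitem{Schinzel} A. Schinzel. On the reduced length of a polynomial with real coefficients. \emph{Funct. Approx. Comment. Math.}, 35, 2006.

\bibitem{ST} J.S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. \emph{IEEE Trans. Automat. Control}, 44(2), 1999.

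\bibitem{SDD} F. Smarra, A. D'Innocenzo, and M.D. Di Benedetto. Optimal co-design of control, scheduling and routing in multi-hop control networks. arXiv:1208.5604, 2012.

\bibitem{TM} S. Tatikonda and S. Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49(7), 2004.

\bibitem{WB} W.S. Wong and R.W. Brockett. Systems with finite communication bandwidth constraints II: stabilization with limited information feedback. \emph{IEEE Trans. Automat. Control}, 44(5), 1999.

\bibitem{ZOYS} A.A. Zaidi, T.J. Oechtering, S. Y\"uksel, and M. Skoglund. Stabilization of linear systems over Gaussian networks. arXiv:1307.7533, 2013.

\end{thebibliography}

\end{document}
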